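# On the Exact Boundary of Variable Selection in Predictive Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lee, Shi and Gao (2022) established the oracle property for a predictive regression with a fixed number of stationary, cointegrated and local unit root regressors, when the coefficients of the last group shrink like $n^{-\delta}$ with $\delta<1$. We determine how small these coefficients can be, including the constant, when $s$ out of $p$ regressors are active and both numbers may diverge. The boundary is $2\sigma\sqrt s\log(p/s)/(\omega n)$, where $\sigma$ and $\omega$ are the long-run scales of the error and of the regressors' innovations. Above it, a two-round selector based on a band of low frequencies recovers the active set exactly. It allows $p\gg n$, cointegration, endogeneity and serial correlation, and it needs no knowledge of $s$, $\sigma$, $\omega$ or the types of the regressors. Below the boundary, even with independent Gaussian random walks, no method that selects $O(s)$ variables finds a positive fraction of the active ones.

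## 1 Introduction

Persistent variables are the usual candidates for forecasting asset returns. Their coefficients must be small, since a return series cannot load heavily on a stochastic trend. Large data sets add a second difficulty: among thousands of irrelevant trending series, some track the predictable part of the return by chance. Whether the relevant predictors can be found depends on the size of their coefficients relative to the number of candidates.

Lee, Shi and Gao (2022; LSG henceforth) study selection when stationary, cointegrated and non-cointegrated local unit root regressors are mixed and their types are unknown. Their main theorem gives the oracle property of two successive adaptive LASSOs (TAlasso). It holds the number $p$ of regressors fixed, and lets the coefficients of the non-cointegrated persistent regressors shrink like $n^{-\delta}$ with $\delta<1$.

This paper extends that theorem to high dimensions and replaces its signal condition by a sharp one. With $s$ active regressors, define
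$$
b^*=\frac{2\sigma\sqrt s\,\log(p/s)}{\omega n}.\tag{1}
$$
For any fixed $\eta>0$, the oracle property is attainable when the local-to-zero coefficients are at least $(1+\eta)b^*$ in magnitude. The dimension may grow exponentially in a power of $n$, and $s$ may grow almost as fast as $n^{1/3}$. At $(1-\eta)b^*$, even partial recovery is impossible in the simplest unit root model.

Two facts drive the result. First, a random walk with a small innovation standard deviation $g$, observed in noise, carries about $ng/(2\sigma)$ nats of information. Locating $s$ regressors takes about $s\log(p/s)$ nats. Equating the two with $g=\omega\sqrt s\,b$ gives (1). Second, integration acts antisymmetrically on cosine transforms. This makes endogeneity harmless at low frequencies, even when many regressors are fitted at once.

We call our procedure the *twin band selector*. Like TAlasso it has two rounds, but it uses subset search in place of the LASSO. Its cost is polynomial in $p$ only when the bound on the model size is fixed.

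**Literature Review.** Mei and Shi (2024) derive LASSO rates with $p>n$ unit root regressors, and Gao et al. (2026) extend them to local unit roots. Selection by thresholding at Mei and Shi's $\ell_2$ bound needs coefficients of order at least $s^{3/2}(\log p)^2/n$, which exceeds (1) by a factor of $s\log p$. Huang, Ing and Tsay (2025) treat a unit root response with many stationary predictors. The closest work is Chen et al. (2026), who prove the oracle property of constrained folded concave penalties in the LSG model with $p>n$. They use a sufficient minimum-signal condition and a sparse cointegrating matrix, and they allow sub-exponential shocks. We need sub-Gaussian shocks, but no sparsity of the cointegrating matrix. To our knowledge, this literature contains neither the exact boundary nor a matching impossibility result.

For independent observations, the limits of support recovery are studied by Wainwright (2009), Jin, Kim and Rao (2011), and Scarlett and Cevher (2017). From this literature we take the use of one information density for each set of missed variables. All-or-nothing transitions in regression are due to Gamarnik and Zadik (2017) and Reeves, Xu and Zadik (2019). Our first penalty resembles the extended BIC of Chen and Chen (2008), and its analysis uses a likelihood ratio argument in the manner of Barron and Cover (1991).

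Band regression goes back to Engle (1974). Robinson and Marinucci (2001) study narrow-band least squares with nonstationary regressors, and Müller and Watson (2008) use low-frequency cosine transforms. Mei and Shi (2024) already work with about $s\log p$ leading eigendirections of the partial sum operator to bound a restricted eigenvalue.

**Notation.** We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\theta\|_0$ for the number of nonzero entries. The space $\mathbb R^T$ consists of the $p$-vectors supported on $T$, and $\triangle$ denotes symmetric difference. The $n\times n$ matrix $J$ has ones on and below the diagonal and zeros above it. The constants $c,C>0$ depend only on the constants and the shock distribution in the assumptions. Inequalities are asserted for large $n$, and "wpa1" means with probability approaching one.

Section 2 gives the impossibility result in a unit root model. Section 3 attains the boundary under mixed roots, and Section 4 concludes. The proofs are in the Appendix.

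## 2 Selection with Unit Roots

### 2.1 Model

Throughout the paper,
$$
y_t=w_t'\theta^*+u_t,\qquad t=1,\dots,n,\tag{2}
$$
or $y=W\theta^*+u$. The active set is $S=\{j:\theta_j^*\ne0\}$, and $s=|S|\ge1$.

In this section $w_t=w_{t-1}+e_t$ with $w_0=0$. The sequences $e_t\sim\text{iid }N(0,\omega^2I_p)$ and $u_t\sim\text{iid }N(0,\sigma^2)$ are independent. Nonzero numbers $b_1,\dots,b_s$, with $|b_1|\le\dots\le|b_s|$, are assigned as coefficients to $s$ distinct regressors chosen uniformly at random. A selector $\widehat S$ is any function of $(y,W)$. It may use $s$, $\sigma$, $\omega$ and the $b_j$.

### 2.2 Limits of Selection

**Theorem 1.** *Suppose $p/s\to\infty$ and $s\log(p/s)=o(n)$. Fix $\eta\in(0,1)$.*

*(a) If for some $a=a_n\in\{1,\dots,s\}$,*
$$
n\omega\,(b_1^2+\dots+b_a^2)^{1/2}\le(1-\eta)\,2\sigma a\log(p/s),\tag{3}
$$
*then $P(\widehat S=S)\to0$ for every selector.*

*(b) If $b_1=\dots=b_s\in(0,(1-\eta)b^*]$, then every selector with $E|\widehat S|=O(s)$ satisfies $E|\widehat S\cap S|=o(s)$.*

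Part (a) says that each group of coefficients must carry enough information to identify its own location. The factor $\sqrt s$ in (1) arises because all the trends compete for the same few low frequencies.

## 3 Selection with Mixed Roots

### 3.1 Model

Now let $\theta^*$ be nonrandom, and let
$$
w_t=Bx_t+z_t,\qquad x_t=(I+H/n)x_{t-1}+e_t,\qquad x_0=0.\tag{4}
$$
The vector $x_t$ collects local-to-unity trends, and $z_t$ is stationary. Only $(y_t,w_t)$ is observed. All dimensions and parameters may depend on $n$.

**Assumption 1.** We have $(z_t',e_t',u_t)'=\sum_{j\ge0}F_j\varepsilon_{t-j}$. Let $F_e$ and $F_u$ be the rows of $\sum_jF_j$ that belong to $e_t$ and $u_t$. For a constant $K$:

(a) $\varepsilon_t\in\mathbb R^d$ with $d\le Kp$. Its entries are iid over time and coordinates, from a fixed sub-Gaussian law with mean zero and variance one.

(b) $\sum_j(1+j)\|F_j\|\le K$, $\|H\|\le K$ and $E[z_tu_t]=0$.

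(c) $F_eF_e'\succeq I/K$, $\ \sigma^2:=F_uF_u'\ge1/K$, and $BB'+\operatorname{Var}(z_t)\succeq I/K$.

The error may be serially correlated, and it may be correlated with $e_t$ at any lead or lag. The rank of $B$ is unrestricted.

**Assumption 2.** Let $L=\log(np)$. We have $p\to\infty$, and a known bound $\bar s\ge s$ satisfies $\bar s^{\,3}L^7\le n$ and $\bar s\le p^{1-\kappa}$ for some fixed $\kappa>0$.

Let $\Omega=BF_eF_e'B'$ and $\|v\|_\Omega^2=v'\Omega v$. For $A\subseteq S$ define
$$
g(A)=\min\{\|v\|_\Omega:\ v\in\mathbb R^p,\ v_A=\theta_A^*\}.
$$
This measures the part of the trend in $W_A\theta_A^*$ that the other regressors cannot replicate. The *weak* coefficients are those in
$$
S_{\rm w}=\{j\in S:\ |\theta_j^*|<\sigma L^3\sqrt{s/n}\}.
$$
The cutoff tends to zero, so fixed nonzero coefficients are eventually not weak.

**Assumption 3.** For some fixed $\eta>0$ and every $A\subseteq S_{\rm w}$,
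$$
n\,g(A)\ge2\sigma\big(|A|+\eta\sqrt{s|A|}\big)\log(p/s).\tag{5}
$$

**Example 1 (the LSG system).** Let $w_t$ stack stationary regressors $z_t^0$, cointegrated regressors $x_{1t}^c=A_1x_{2t}^c+v_{1t}$ and $x_{2t}^c$, and non-cointegrated local unit roots indexed by $\mathcal I_1$. This has the form (4), with the last two blocks as $x_t$. The last condition of Assumption 1(c) holds if $\|A_1\|$ is bounded and the variance of $(z_t^{0\prime},v_{1t}')'$ is bounded below. Let $\omega$ be the largest number such that $\|v\|_\Omega\ge\omega\|v_{\mathcal I_1}\|$ for all $v$. Then $\omega^2\ge1/K$, and $g(A)\ge\omega\|\theta_A^*\|$ for $A\subseteq S\cap\mathcal I_1$.

### 3.2 Initial Estimator

The cosine vectors
$$
\psi_i(t)=\sqrt{2/n}\,\cos\{\pi i(t-\tfrac12)/n\},\qquad 1\le i<n,
$$
are orthonormal and orthogonal to the constant vector. Put $\tau=1/\log\log p$. Since $s$ is unknown, we try each *level* $k\in\{1,2,4,\dots\}$ with $k\le2\bar s$. At level $k$, set
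$$
\ell=\log(p/k),\quad m=k\ell,\quad M=\lceil\tau^2m\rceil,\quad N=\lceil m/\tau^2\rceil,\quad r=L^2\sqrt{k/n}.
$$
Let $\Psi$ have columns $\psi_i$ for $M<i\le N$, and let $\Psi_+$ have columns $\psi_i$ for $N<i<n$. Define
$$
\tilde\theta\in\arg\min_{\|\theta\|_0\le k}\|\Psi_+'(y-W\theta)\|^2,\qquad
\hat\sigma^2=\frac1{\lfloor\sqrt n\rfloor}\sum_{i=N+1}^{N+\lfloor\sqrt n\rfloor}\{\psi_i'(y-W\tilde\theta)\}^2 .
$$

**Lemma 1.** *Under Assumptions 1 and 2, wpa1, $\|\tilde\theta-\theta^*\|\le\sigma r$ and $|\hat\sigma^2/\sigma^2-1|\le\tau^2$ at every level $k\ge s$.*

### 3.3 Band Selector

Define
$$
Q(\theta)=\|\Psi'(y-W\theta)\|^2+r^{-2}\|\theta-\tilde\theta\|^2,\qquad Q[T]=\min_{\theta\in\mathbb R^T}Q(\theta).
$$
The first term detects weak trends. The second holds the stationary and cointegrating directions near their initial estimates, since the band says little about them. The first round computes
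$$
T_k\in\arg\min_{|T|\le k}\big\{Q[T]+2(1+\tau)\hat\sigma^2\ell\,|T|\big\}.
$$
Let $\hat k$ be the largest level with $|T_k|\ge k/3$, or $\hat k=1$ if there is none.

**Theorem 2.** *Under Assumptions 1–3, wpa1, $s\le\hat k<4s$ and $|T_{\hat k}\triangle S|\le C\tau^4\hat k$.*

When $s$ is bounded, one round is already exact. When $s$ grows, a vanishing fraction of mistakes may remain.

### 3.4 Twin Band Selector

The second round uses a heavier penalty in a small neighborhood of the first solution. At level $k=\hat k$, let
$$
\widehat S\in\arg\min_{|T\triangle T_k|\le\tau^3k}\big\{Q[T]+\tau^{-1}\hat\sigma^2\ell\,|T|\big\}.
$$
Let $\hat\theta$ be the OLS estimator using the regressors in $\widehat S$, and let $\hat\theta^{\rm ora}$ be the one using those in $S$.

**Theorem 3.** *Under Assumptions 1–3,*
$$
P\big(\widehat S=S\ \text{ and }\ \hat\theta=\hat\theta^{\rm ora}\big)\to1 .
$$

Hence $\hat\theta$ inherits every rate of convergence and limit distribution of the oracle estimator.

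**Corollary 1.** *Consider Example 1 under Assumptions 1 and 2, with $S_{\rm w}\subseteq\mathcal I_1$, and fix $\eta\in(0,1)$. The twin band selector has the oracle property whenever*
$$
\min_{j\in S\cap\mathcal I_1}|\theta_j^*|\ge(1+\eta)\,\frac{2\sigma\sqrt s\log(p/s)}{\omega n}.
$$
*If $1+\eta$ is replaced by $1-\eta$, the worst-case probability of correct selection over this class tends to zero for every selector.*

**Remark 1.** The proofs of Theorems 2 and 3 use $p$ only as an upper bound on dimensions. With a fixed number of regressors we may therefore take $p=n$ in the tuning parameters. The signal condition becomes $|\theta_j^*|\ge C\log n/n$, which covers all of LSG's sequences $n^{-\delta}$. Our conditions on the shocks and on the initial value are stronger than theirs.

**Remark 2.** Sharpness is not confined to equal coefficients. In Section 2, $g(A)=\omega\|\theta_A^*\|$. Suppose that $s$ is bounded, or that $|b_s/b_1|$ is bounded. If the reverse of (3) holds for every $a$ with $1+\eta$ in place of $1-\eta$, then (5) holds with a smaller $\eta$. In these cases Theorems 1 and 3 determine the whole region of selectable coefficient vectors. For general $\Omega$, our optimality claim is the minimax one in Corollary 1. We do not claim that the cutoff defining $S_{\rm w}$ is sharp.

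**Remark 3.** Abadir, Hadri and Tzavalis (1999) found that the least squares bias in unit root systems grows in proportion to the dimension. A bias of order $s/n$ would exceed $b^*$ once $s\gg\log^2p$. This motivates the band. In its Gaussian approximation, the estimation error is exactly symmetric about zero under any endogeneity (Lemma 4).

## 4 Conclusion

The oracle property in the mixed-root predictive regression extends to $p\gg n$ and to local-to-zero coefficients as small as (1), and no further. Unknown cointegration, unknown sparsity, endogeneity and serial correlation do not move this minimax boundary.

The analysis is asymptotic, and the slowly varying $\tau$ was chosen for the proofs. Finite-sample tuning remains to be studied. It is also open whether a polynomial-time method attains the constant 2 when $s$ diverges.

## A Technical Appendix

### A.1 Proofs in Section 2

**Proof of Theorem 1.** Rescale so that $\sigma=\omega=1$. In this proof $\ell=\log(p/s)$, $m=s\ell$, and $\varphi$ is the $N(0,I_n)$ density. For $A\subseteq S$, put $g=\|\theta_A^*\|$ and $V_A=u+W_A\theta_A^*$. Given $\theta^*$, the vector $V_A$ has the $N(0,I+g^2JJ')$ density, which we call $q_A$. Let $\iota_A=\log\{\varphi(u)/q_A(V_A)\}$.

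We have $\det J=1$, and $(JJ')^{-1}$ is tridiagonal with diagonal $(2,\dots,2,1)$ and off-diagonal entries $-1$. Hence $D_n=\det(I+g^2JJ')$ satisfies $D_n=(2+g^2)D_{n-1}-D_{n-2}$, with $D_0=1$ and $D_1=1+g^2$. Writing $g=2\sinh(\alpha/2)$, we obtain
$$
E\iota_A=\tfrac12\log D_n=\tfrac12\log\frac{\cosh\{(n+\frac12)\alpha\}}{\cosh(\alpha/2)}=(1+o(1))\frac{ng}2+O(1),\tag{A.1}
$$
uniformly for $g\le2m/n\to0$.

Let $\mu_i$ be the eigenvalues of $g^2JJ'$. Diagonalization shows that $\iota_A-E\iota_A$ is distributed as $\sum_i\{\mu_i/(1+\mu_i)\}^{1/2}\zeta_i\zeta_i'$, with independent standard normal $\zeta_i,\zeta_i'$. Since $\sum_i\mu_i/(1+\mu_i)\le2E\iota_A$, Bernstein's inequality gives
$$
P(|\iota_A-E\iota_A|>t)\le2\exp\{-c\min(t^2/E\iota_A,\ t)\}.\tag{A.2}
$$

(a) Reveal the positions of $b_{a+1},\dots,b_s$ and subtract their contribution from $y$. The data become $(V_A,W)$, where $A$ is uniform among $\binom{p-s+a}{a}\ge e^{a\ell}$ sets. On $\{\iota_A\le t\}$, the conditional density of the response given $(W,\theta^*)$ is at most $e^tq_A$. The function $q_A$ does not depend on the unknown positions. Therefore
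$$
P(\widehat S=S)\le P(\iota_A>t)+e^{t-a\ell}.
$$
With $t=(1-\eta/2)a\ell$, both terms vanish by (3), (A.1) and (A.2).

(b) Put $\rho=nb_1\sqrt s/(2m)\le1-\eta$. There are $2^s=e^{o(m)}$ subsets of $S$, so (A.1) and (A.2) give
$$
\iota_A=\rho m\sqrt{|A|/s}+o_p(m)
$$
uniformly in $A\subseteq S$. For $|T|=s$, let $f_T=\varphi(y-b_1\sum_{j\in T}W_j)$. The posterior probability of $T$ is proportional to $f_T$.

The average $\bar f=\binom ps^{-1}\sum_Tf_T$ is the density of $y$ given $W$, so $E[q_S(y)/\bar f]=1$. By Markov's inequality and $\binom ps\ge e^m$,
$$
\sum_Tf_T\ge f_S\exp\{(1-\rho)m-o_p(m)\}.
$$

If $S\setminus T=A$, then $E[f_T\mid S,W_S,u]=q_A(V_A)=f_Se^{-\iota_A}$. There are at most $\binom p{|A|}\le e^{|A|\ell+s}$ such sets $T$. Fix $\epsilon\in(0,1)$. The conditional Markov inequality and the bound $x-\rho\sqrt x\le(1-\rho)x$ on $[0,1]$ give
$$
\sum_{|T\cap S|\ge\epsilon s}f_T\le f_S\exp\{(1-\rho)(1-\epsilon)m+o_p(m)\}.
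$$
These sets thus have posterior mass at most $\exp\{-\eta\epsilon m+o_p(m)\}$. Hence a posterior draw $S'$ satisfies $E|S'\cap S|=o(s)$.

With $\pi_j=P(j\in S\mid y,W)$, this says that $E\sum_j\pi_j^2=o(s)$. By the Cauchy–Schwarz inequality,
$$
E|\widehat S\cap S|=E\sum_{j\in\widehat S}\pi_j\le(E|\widehat S|)^{1/2}\Big(E\sum_j\pi_j^2\Big)^{1/2}=o(s).\qquad\blacksquare
$$

### A.2 Proofs in Section 3

**Conventions.** Dividing $y$ by $\sigma$ changes no selected set, so we take $\sigma=1$. We consider only levels $k\ge s$, and call $\delta$ *sparse* if $\|\delta\|_0\le3k$. By Assumption 2, uniformly over the levels,
$$
\ell\asymp\log p,\quad m\le kL,\quad k^3L^7\le8n,\quad \tau^{-1}\le\log n,\quad N\log^2n\le C\tau^{-2}n^{3/7}.
$$
Every fixed power of $1/\tau$ is negligible relative to every positive power of $\ell$.

Up to the end of the proof of Theorem 2, each exceptional event is of one of two kinds. Either it does not depend on $k$ and has probability $o(1)$, or it has probability at most $C2^ke^{-c\tau^{12}m}$. The latter bounds sum to $o(1)$ over the levels, so these statements hold wpa1 at all levels simultaneously.

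**Tools.** Let $Y_1,Y_2$ be random vectors that are linear in the shocks, with covariance matrices $\Sigma_1,\Sigma_2$. The Hanson–Wright inequality (Rudelson and Vershynin, 2013) gives, with probability at least $1-2e^{-x}$,
$$
|Y_1'Y_2-EY_1'Y_2|\le C\sqrt{x\operatorname{tr}(\Sigma_1)\|\Sigma_2\|}+Cx\sqrt{\|\Sigma_1\|\|\Sigma_2\|}.\tag{A.3}
$$
Infinite sums are covered by truncation.

For any Euclidean norm on $\mathbb R^p$, the unit spheres of all $\mathbb R^T$ with $|T|=3k$ have $1/4$-nets of total size at most $\binom p{3k}9^{3k}\le e^{4m}$. Suppose a bound on a linear map or a quadratic form holds for each fixed $\delta$ with probability $1-Ce^{-5m}$. Then it holds for all sparse $\delta$, with its constant doubled, with probability $1-Ce^{-m}$. We call this the *net argument*.

**Cosine identities.** Summing cosines gives
$$
J'\psi_i=-\frac{\phi_i}{2\sin(\pi i/2n)},\qquad \phi_i(t)=\sqrt{2/n}\,\sin\{\pi i(t-1)/n\},
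$$
and the $\phi_i$ are orthonormal. The tail sums of $\phi_i$ are at most $\sqrt{2/n}\,(n/i)$ in absolute value. Hence
$$
\|J'\psi_i\|\le n/i,\qquad\|J'J'\psi_i\|\le(n/i)^2.\tag{A.4}
$$
Put $J_0=J-I/2$. Then $J_0+J_0'=\mathbf1\mathbf1'$ and $J_0J_0'=JJ'-\mathbf1\mathbf1'/2-I/4$. It follows that the vectors $J_0'\psi_i$ are orthogonal, with lengths $d_i=\frac12\cot(\pi i/2n)$. With $D=\operatorname{diag}(d_i)_{M<i\le N}$ and $\Lambda=\Psi'J_0\Psi$, we have
$$
\Psi'J_0J_0'\Psi=D^2,\qquad\Lambda'=-\Lambda.\tag{A.5}
$$
Define $h^2=\operatorname{tr}D^2\asymp n^2/M$, so that $\|D\|\le Ch/\sqrt M$. We shall use the Euclidean norm
$$
\|\delta\|_*^2=h^2\|\delta\|_\Omega^2+r^{-2}\|\delta\|^2.
$$

**Decomposition of the regressors.** The Beveridge–Nelson decomposition (Phillips and Solo, 1992) gives
$$
e_t=F_e\varepsilon_t+\tilde e_{t-1}-\tilde e_t,\qquad u_t=F_u\varepsilon_t+\tilde u_{t-1}-\tilde u_t.
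$$
Here $\tilde e_t$ and $\tilde u_t$ are linear processes whose coefficient norms sum to at most $K$. Let $\varepsilon$ be the matrix with rows $\varepsilon_t'$, and put $\Gamma=BF_e$ and $b=B'\delta$. Note that $\|b\|\asymp\|\delta\|_\Omega$. Up to a multiple of $\mathbf1$,
$$
W\delta=J_0\varepsilon\Gamma'\delta+Y_z+Y_e+Y_H,\tag{A.6}
$$
where
$$
Y_z=(z_t'\delta)_t,\qquad Y_e=\big(b'(\tfrac12F_e\varepsilon_t-\tilde e_t)\big)_t,\qquad Y_H=n^{-1}J(J-I)\big(b'H(x_t-x_{t-1})\big)_t .
$$
We have $\|\operatorname{Var}Y_z\|\le C\|\delta\|^2$ and $\|\operatorname{Var}Y_e\|\le C\|b\|^2$. The increment $x_t-x_{t-1}$ is a filter of $e_1,\dots,e_t$ whose coefficient norms sum to at most $1+Ke^K$. By (A.4), therefore,
$$
\operatorname{Var}(\psi_i'Y_H)\le Cn^2\|b\|^2/i^4.\tag{A.7}
$$

**Proof of Lemma 1.** Fix $\delta$, and put $Y=\Psi_+'W\delta$ and $\|\delta\|_+^2=n^2\|b\|^2/N+n\|\delta\|^2$. After multiplication by $\Psi_+'$, the four terms of (A.6) have expected squared norms
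$$
\asymp n^2\|b\|^2/N,\qquad n\operatorname{Var}(z_t'\delta)+O(N\|\delta\|^2),\qquad O(n\|b\|^2),\qquad O(n^2\|b\|^2/N^3).
$$
The last two are $o(\|\delta\|_+^2)$. The expected inner product of the first two terms is bounded in absolute value by
$$
C\|b\|\|\delta\|\sum_id_i\le Cn\log n\,\|b\|\|\delta\|=o(\|\delta\|_+^2).
$$
Assumption 1(c) thus gives $E\|Y\|^2\asymp\|\delta\|_+^2$. Also $\|\operatorname{Var}Y\|\le C\|\delta\|_+^2/N$.

Next consider $E[Y'\Psi_+'u]$. Since $E[Y_z'u]=0$ and $\Psi_+$ omits only $N+1$ directions, $Y_z$ contributes $O(N\|\delta\|)$. By Cauchy–Schwarz at each frequency, the other terms contribute $O(n\log n\,\|b\|)$. Now (A.3) and the net argument give, for all sparse $\delta$,
$$
\|Y\|^2\asymp\|\delta\|_+^2,\qquad|Y'\Psi_+'u|\le C\sqrt N\log n\,\|\delta\|_+ .
$$
At $\tilde\delta=\theta^*-\tilde\theta$, optimality implies $\|Y\|^2\le2|Y'\Psi_+'u|$. Hence $\|\tilde\delta\|_+\le C\sqrt N\log n$, and $\|\tilde\delta\|\le C\sqrt{N/n}\log n\le r$.

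For $i\le2\sqrt n$, summation by parts in the decomposition of $u_t$ gives $\operatorname{Var}(\psi_i'u)=1+O(n^{-1/2})$. By (A.3) with $x=m$, the average of $(\psi_i'u)^2$ over the frequencies used in $\hat\sigma^2$ is $1+O(n^{-c})$. Finally,
$$
\|\Psi_+'W\tilde\delta\|^2/\sqrt n\le CN\log^2n/\sqrt n=O(n^{-c}).
$$
Thus $\hat\sigma^2=1+O(n^{-c})$. $\blacksquare$

**Lemma 2 (Gaussian approximation).** *On an extended probability space there is an $n\times d$ matrix $\xi$ of independent standard normals with the following property. Put*
$$
X=\Psi'J_0\xi\Gamma',\qquad U=\Psi'\xi F_u',\qquad\varrho=C\tau^{-2}m^{-1/2}.
$$
*Then wpa1, for all sparse $\delta$,*
$$
\|\Psi'u-U\|\le1,\qquad\|\Psi'W\delta-X\delta\|\le\varrho\|\delta\|_*,\tag{A.8}
$$
$$
c\tau^2h\|\delta\|_\Omega\le\|X\delta\|\le C\tau^{-2}h\|\delta\|_\Omega .\tag{A.9}
$$

**Proof.** By Komlós, Major and Tusnády (1976), each column of $\varepsilon$ can be coupled with iid standard normals so that $R_{tl}=\sum_{i\le t}(\varepsilon_{il}-\xi_{il})$ satisfies
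$$
P\Big(\max_{t\le n}|R_{tl}|>C\log n+x\Big)\le Ce^{-cx}.
$$
Do this independently over $l$. For large $C_1$, the event $\mathcal E=\{\max_{t,l}|R_{tl}|\le C_1L\}$ holds wpa1. The truncated variables $R_{tl}1\{|R_{tl}|\le C_1L\}$ are independent over $l$, and their means are at most $1/d$ in absolute value. For a unit vector $a$ and $x\ge1$, Hoeffding's inequality gives
$$
P(|a'R_t|>CL\sqrt x,\ \mathcal E)\le2e^{-x}.\tag{A.10}
$$

The partial sums of $u_t-F_u\xi_t$ equal $F_uR_t+\tilde u_0-\tilde u_t$. By (A.10) with $x=2L$ and the sub-Gaussian tails of $\tilde u_t$, they are bounded by $CL^{3/2}$ wpa1. Summation by parts gives $|\psi_i'(u-\xi F_u')|\le CiL^{3/2}/\sqrt n$. Hence
$$
\|\Psi'u-U\|^2\le CN^3L^3/n\le C\tau^{-6}/L\to0.
$$

Fix $\delta$. By (A.10) with $x=5m+\log n$, by (A.3) and by (A.7), the following bounds hold on $\mathcal E$ outside an event of probability $Ce^{-5m}$:
$$
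\begin{aligned}
\|J_0(\varepsilon-\xi)\Gamma'\delta\|&\le C\sqrt{nk}\,L^{3/2}\|\delta\|_\Omega\le C\sqrt{kML^3/n}\,\|\delta\|_*,\\
\|\Psi'(Y_z+Y_e)\|&\le C\sqrt N(\|\delta\|+\|b\|)\le C\sqrt N(r+1/h)\|\delta\|_*,\\
\|\Psi'Y_H\|&\le C\sqrt m\,nM^{-3/2}\|b\|\le C(\sqrt m/M)\|\delta\|_* .
\end{aligned}
$$
Each is at most $C\tau^{-2}m^{-1/2}\|\delta\|_*$, because $k^3L^7\le8n$. The net argument completes the proof of (A.8).

Finally, $D^{-1}X\delta\sim N(0,\|\delta\|_\Omega^2I)$ and $m=o(N)$. Apply (A.3) and the net argument modulo the null space of $\Omega$, on which $X$ vanishes. This gives $\|D^{-1}X\delta\|\asymp\sqrt N\|\delta\|_\Omega$ for all sparse $\delta$. Since $d_N\sqrt N\asymp\tau^2h$ and $d_{M+1}\sqrt N\asymp\tau^{-2}h$, (A.9) follows. $\blacksquare$

For $A\subseteq S$, let $v^A$ attain the minimum that defines $g(A)$, with $v^\emptyset=0$. Put
$$
V_A=U+Xv^A,\qquad\Sigma_A=I+g(A)^2D^2,\qquad\mathcal J(g)=\tfrac12\sum_{M<i\le N}\log(1+g^2d_i^2).
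$$

**Lemma 3 (likelihood ratio bound under endogeneity).** *We have $V_A\sim N(0,\Sigma_A)$. For every fixed $\delta$ with $\delta_A=\theta_A^*$,*
$$
E\exp\Big\{\tfrac12V_A'\Sigma_A^{-1}V_A+\mathcal J(g(A))-\tfrac12\|U+X\delta\|^2\Big\}\le1 .
$$

**Proof.** By (A.5),
$$
\operatorname{Var}U=I,\qquad\operatorname{Cov}(Xv,X\tilde v)=(v'\Omega\tilde v)D^2,\qquad\operatorname{Cov}(Xv,U)=(v'\Gamma F_u')\Lambda .
$$
The cross terms in $\operatorname{Var}V_A$ cancel because $\Lambda+\Lambda'=0$. This proves the first claim.

The first-order condition for $v^A$ says that $\Omega v^A$ vanishes outside $A$. Hence $(\delta-v^A)'\Omega v^A=0$, and $\operatorname{Cov}(X(\delta-v^A),V_A)=a\Lambda$ for a scalar $a$. Gaussian regression gives
$$
U+X\delta=(I+a\Lambda\Sigma_A^{-1})V_A+V^\perp,
$$
with $V^\perp$ independent of $V_A$.

The exponential in the lemma is the standard normal density at $U+X\delta$, divided by the density of $V_A$ at $V_A$. By a change of variables, its expectation given $V^\perp$ is
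$$
|\det(I+a\Lambda\Sigma_A^{-1})|^{-1}=|\det(I+a\Sigma_A^{-1/2}\Lambda\Sigma_A^{-1/2})|^{-1}.
$$
This is at most one, because a real antisymmetric matrix has purely imaginary eigenvalues. $\blacksquare$

**Proof of Theorem 2.** Fix a level $k\ge s$. Let $\theta$ attain $Q[T_k]$, and put
$$
\delta=\theta^*-\theta,\qquad A=S\setminus T_k,\qquad\nu=|T_k\setminus S|.
$$
By Lemma 1, the penalty $\lambda=2(1+\tau)\hat\sigma^2\ell$ lies between $(2+\tau)\ell$ and $(2+4\tau)\ell$. Since $S$ is a candidate,
$$
Q(\theta)-Q(\theta^*)\le\lambda(|A|-\nu).\tag{A.11}
$$

*Step 1: localization.* For each $A'\subseteq S$, the variable $V_{A'}'\Sigma_{A'}^{-1}V_{A'}$ is $\chi^2_{N-M}$. The case $A'=\emptyset$ is $\|U\|^2$. Outside an event of probability $2^{s+1}e^{-c\tau^{12}m}$, all these variables lie within $\tau^5m$ of $N-M$. By (A.8) and Lemma 1,
$$
Q(\theta^*)\le\|U\|^2+C\sqrt N.\tag{A.12}
$$
Then (A.11) gives $Q(\theta)\le CN$, so $\|\Psi'W\delta\|+\|\delta\|/r\le C\sqrt N$. By (A.8) and (A.9),
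$$
c\tau^2\|\delta\|_*\le C\sqrt N+\varrho\|\delta\|_*.
$$
Since $\varrho=o(\tau^2)$, we get $\|\delta\|_*\le C_2\tau^{-2}\sqrt N$ for a constant $C_2$.

*Step 2: discretization.* For each $T$ with $|T|\le k$, consider the nonrandom set
$$
\{x\in\theta^*+\mathbb R^T:\ \|x\|_*\le C_2\tau^{-2}\sqrt N\}.
$$
Choose inside it a $\tau^9\sqrt N$-net for $\|\cdot\|_*$, of size at most $(C\tau^{-11})^k\le e^{\tau^5m}$. Every net point agrees with $\theta^*$ on $S\setminus T$.

Let $\bar\delta$ be the point of the net for $T_k$ that is nearest to $\delta$. By (A.8) and (A.9),
$$
\|\Psi'(y-W\theta)-(U+X\bar\delta)\|\le C\tau^{-5}+C\tau^7\sqrt N.
$$
Both vectors have norm $O(\sqrt N)$, so their squared norms differ by at most $C\tau^5m$.

*Step 3: union bound.* We have
$$
\sum_Te^{-|T\setminus S|\ell}\le2^s(1+k/p)^p\le(2e)^k\le e^{\tau^5m}.
$$
Apply Lemma 3 and Markov's inequality to each $T$ and each of its net points, with threshold $\exp(|T\setminus S|\ell+3\tau^5m)$. The total exceptional probability is at most $e^{-\tau^5m}$. Together with the $\chi^2$ bounds of Step 1, this yields
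$$
\|U+X\bar\delta\|^2\ge\|U\|^2+2\mathcal J(g(A))-2\nu\ell-C\tau^5m.
$$
Also $\|\theta-\tilde\theta\|^2\ge\|\theta_A^*\|^2/2-r^2$. Combining these bounds with Step 2, (A.11) and (A.12), we obtain
$$
\tau\ell\nu+2\mathcal J(g(A))+\frac{\|\theta_A^*\|^2}{2r^2}\le(2+4\tau)\ell|A|+C\tau^5m.\tag{A.13}
$$

*Step 4: the information in the band.* Suppose $k\le\tau^{-3/2}s$. Then $M\le2\tau^{1/2}s\ell$ and $N\ge\tau^{-2}s\ell$. On the band, $d_i=(1+o(1))n/(\pi i)$. Comparison with $\int_0^\infty\log(1+x^{-2})\,dx=\pi$ gives
$$
\mathcal J(2t\ell/n)=(1+o(1))\,t\ell\qquad\text{uniformly for }\ t_0:=\tau^{1/4}s\le t\le(1+\eta)s.
$$

Let $a=|A\cap S_{\rm w}|$ and $t=a+\eta\sqrt{sa}$. By Assumption 3, $g(A)\ge g(A\cap S_{\rm w})\ge2t\ell/n$. If $t\ge t_0$, then $\mathcal J(g(A))\ge(1+\eta-o(1))a\ell$. If $t<t_0$, concavity of $\mathcal J$ as a function of $g^2$ gives
$$
\mathcal J(g(A))\ge(1-o(1))\,t^2\ell/t_0\ge(1-o(1))\,\eta^2\tau^{-1/4}a\ell .
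$$
In both cases $\mathcal J(g(A))\ge(1+\eta/2)a\ell$. For $j\in S\setminus S_{\rm w}$,
$$
(\theta_j^*/r)^2\ge L^2s/k\ge\tau^{-2}\ell.\tag{A.14}
$$
Substitution into (A.13) gives $\tau\nu+(\eta-4\tau)|A|\le C\tau^5k$. Hence $|T_k\triangle S|\le C\tau^4k$.

*Step 5: the selected level.* If $k>\tau^{-3/2}s$, then (A.13) gives $|T_k|\le s+Cs/\tau+C\tau^4k=o(k)$. Together with Step 4, this shows that $|T_k|<k/3$ at every level $k\ge4s$. At the level in $[s,2s)$, Step 4 gives $|T_k|\ge s-o(k)>k/3$. Thus $s\le\hat k<4s$, and Step 4 applies at $\hat k$. $\blacksquare$

It remains to analyze the second round at the two levels in $[s,4s)$. Fix one of them. Let
$$
\mathcal T=\{T\supseteq S:\ |T\setminus S|\le2\tau^3k\},
$$
and for $T\in\mathcal T$ define
$$
Q^0(\delta)=\|U+X\delta\|^2+r^{-2}\|\delta\|^2,\qquad\delta^T=\arg\min_{\delta\in\mathbb R^T}Q^0(\delta).
$$
Below, $\operatorname{dist}$ refers to $\|\cdot\|_*$.

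**Lemma 4 (time reversal).** *Wpa1, for all $T\in\mathcal T$, $v\in\mathbb R^T$ and $A\subseteq S$,*
$$
\tfrac12\|v\|_*^2\le\|Xv\|^2+r^{-2}\|v\|^2\le\tfrac32\|v\|_*^2,\qquad\|\delta^T\|_*\le2\sqrt M,\tag{A.15}
$$
$$
\operatorname{dist}^2(\delta^T,\mathbb R^S)\le C|T\setminus S|\ell,\qquad\operatorname{dist}^2(\delta^S,\mathbb R^{A^c})\le C|A|\ell.\tag{A.16}
$$

**Proof.** Let the columns of $P_T$ be a $\|\cdot\|_*$-orthonormal basis of $\mathbb R^T$. Put $Z=XP_T$ and $G=Z'Z+r^{-2}P_T'P_T$. Then
$$
EG=I,\qquad\|\Gamma'P_T\|\le1/h,\qquad\delta^T=-P_TG^{-1}Z'U.
$$
Define
$$
\mathcal G_T=\{\xi:\ \|G-I\|\le\tfrac12,\ \ \|Z'U\|\le\sqrt M,\ \ \|DU\|\le2h\}.
$$
For a unit vector $x$, the matrix $\operatorname{Var}(Zx)$ has trace at most one and norm at most $C/M$. Also $E[x'Z'U]=0$, since $\operatorname{tr}\Lambda=0$. Apply (A.3) with exponent $cM$ to $\|DU\|^2$, and to $\|Zx\|^2$ and $x'Z'U$ for $x$ in a net of size $9^{|T|}=e^{o(M)}$. This gives $P(\mathcal G_T^c)\le Ce^{-cM}$. Since $\log|\mathcal T|\le C\tau^3m=o(M)$, all the events $\mathcal G_T$ hold wpa1. This proves (A.15).

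Take two points $\xi_1,\xi_2$ of $\mathcal G_T$ at Frobenius distance $t$. By (A.5), $D^{-1}\Psi'J_0$ has orthonormal rows. Hence
$$
\|Z_1-Z_2\|\le Ct/\sqrt M,\qquad\|G_1^{-1}-G_2^{-1}\|\le Ct/\sqrt M,
$$
$$
\|Z_1'U_1-Z_2'U_2\|\le(t/h)\|DU_1\|+\|Z_2\|\,t\le4t.
$$
Since $\|Z'U\|\le\sqrt M$ on $\mathcal G_T$, the map $\xi\mapsto\delta^T$ is $C$-Lipschitz on $\mathcal G_T$ for $\|\cdot\|_*$.

Let $\mathcal R$ be the permutation matrix that reverses time, and let $O=\operatorname{diag}((-1)^i)_{M<i\le N}$. Then
$$
\Psi'\mathcal R=O\Psi',\qquad J_0\mathcal R=\mathcal RJ_0',\qquad\Psi'J_0'=-\Psi'J_0.
$$
The isometry $\xi\mapsto-\mathcal R\xi$ therefore sends $(X,U)$ to $(OX,-OU)$. It preserves the Gaussian law and the set $\mathcal G_T$, and it changes the sign of $\delta^T$.

Fix $v$ with $\|v\|_*=1$. Extend $\langle v,\delta^T\rangle_*$ from $\mathcal G_T$ to a $C$-Lipschitz function $f$ on the whole space. The function $\{f(\xi)-f(-\mathcal R\xi)\}/2$ is another such extension, and it has mean zero. A centered $C$-Lipschitz function of standard normals exceeds $x$ in absolute value with probability at most $2e^{-x^2/(2C^2)}$ (Boucheron, Lugosi and Massart, 2013, Theorem 5.6).

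Now let $\Pi$ be a fixed $\|\cdot\|_*$-orthogonal projection of rank $a\ge1$. A $1/2$-net of size $5^a$ in the unit sphere of its range gives
$$
P\big(\|\Pi\delta^T\|_*^2>Ca\log p,\ \mathcal G_T\big)\le p^{-2a}.
$$
The two distances in (A.16) are norms of such projections, of ranks $|T\setminus S|$ and $|A|$. At most $2p^a$ of these projections have rank $a$. A union bound proves (A.16). $\blacksquare$

**Proof of Theorem 3.** By Theorem 2, wpa1, $S$ is a candidate in the second round and $T=S\cup\widehat S$ belongs to $\mathcal T$. Let $\theta$ attain $Q[\widehat S]$, and put
$$
\delta=\theta^*-\theta,\qquad v=\delta-\delta^S,\qquad A=S\setminus\widehat S,\qquad\nu=|\widehat S\setminus S|.
$$

Let $\langle\cdot,\cdot\rangle_G$ be the inner product on $\mathbb R^T$ with $\|x\|_G^2=\|Xx\|^2+r^{-2}\|x\|^2$. In this inner product, $\delta^S$ is the projection of $\delta^T$ on $\mathbb R^S$. By Lemma 4, $\|\delta^S-\delta^T\|_G^2\le C\nu\ell$. Hence
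$$
Q^0(\delta)-Q^0(\delta^S)=\|v\|_G^2+2\langle v,\delta^S-\delta^T\rangle_G\ge\tfrac14\|v\|_*^2-C\nu\ell .
$$

With $\tilde\delta=\theta^*-\tilde\theta$, the corresponding difference for the observed data is
$$
Q(\theta)-Q(\theta^*-\delta^S)=\|\Psi'Wv\|^2+\frac{\|v\|^2}{r^2}+2(\Psi'Wv)'\Psi'(u+W\delta^S)+\frac{2v'(\delta^S-\tilde\delta)}{r^2}.
$$
By (A.8), (A.15), $\|\tilde\delta\|\le r$ and $\|U+X\delta^S\|\le\|U\|\le C\sqrt N$, the gap between the two differences is at most
$$
C\varrho\|v\|_*^2+C(1+\varrho\sqrt N)\|v\|_*.
$$
Here $\varrho\to0$ and $\varrho\sqrt N\le C\tau^{-3}=o(\sqrt\ell)$. Since $\theta^*-\delta^S\in\mathbb R^S$, it follows that
$$
Q[\widehat S]-Q[S]\ge\tfrac15\|v\|_*^2-C(\nu+1)\ell.\tag{A.17}
$$

Next, Assumption 3, (A.14) and $k<4s$ give
$$
\operatorname{dist}^2(\theta^*,\mathbb R^{A^c})\ge h^2g(A\cap S_{\rm w})^2+r^{-2}\|\theta_A^*\|^2\ge c\tau^{-2}|A|\ell .
$$
Since $v_A=\theta_A^*-\delta_A^S$, the triangle inequality and (A.16) imply $\|v\|_*^2\ge c\tau^{-2}|A|\ell$.

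Optimality of $\widehat S$ bounds the left side of (A.17) by $\tau^{-1}\hat\sigma^2\ell(|A|-\nu)$. Since $1/2\le\hat\sigma^2\le2$, we conclude that
$$
(c\tau^{-2}-2\tau^{-1})|A|+(\tfrac12\tau^{-1}-C)\nu\le C.
$$
Both coefficients diverge, so $|A|=\nu=0$ for large $n$. Thus $\widehat S=S$ wpa1, and on this event $\hat\theta=\hat\theta^{\rm ora}$. $\blacksquare$

**Proof of Corollary 1.** For $A\subseteq S_{\rm w}$, Example 1 gives
$$
ng(A)\ge2\sigma(1+\eta)\sqrt{s|A|}\log(p/s).
$$
This implies (5), because $\sqrt{s|A|}\ge|A|$, so Theorem 3 applies.

The model of Section 2 is a special case of Example 1. Take all $b_j=(1-\eta)b^*$ and $a=s$ in Theorem 1(a). The probability of correct selection, averaged over supports, tends to zero, and hence so does its minimum. $\blacksquare$
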